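\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Low Price of Fairness Forces Independent Groups\\ in DPP-based Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary that is both fair and diverse can be drawn by conditioning a determinantal point process (DPP) on a quota for each sensitive group. The advantage over sampling each group separately is that items from different groups repel one another. Celis et al.\ (2018) measure the cost of the conditioning by a KL-divergence, the \emph{price of fairness}, and give a condition under which it is small. We show that the price can be small only when this advantage is absent. If a summary of size $k$ has price $P\le1$, then the fair distribution is within KL-divergence $O(P^2\log(2k/P))$ of one that samples the groups independently, whatever the dataset and the number of groups. Our bound extends to large prices, and we construct datasets that match it up to a constant factor. It holds for all strongly Rayleigh distributions on $k$-sets, so no preprocessing of the data avoids it. The main step is a sharp analogue, for strongly Rayleigh distributions, of Holevo's bound from quantum information theory.
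\end{abstract}

\section{Introduction}

A summary of a dataset should avoid redundant items, and it should represent each sensitive group adequately. The simplest way to pursue both goals is to fix a quota for each group and summarize the groups separately. This can fail, since two groups may contribute nearly identical items. Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi \cite{CKS} therefore take the $k$-DPP of the whole dataset and condition it on the quotas. In their experiments the resulting $P$-DPP gives more diverse summaries than independent sampling of the groups, and loses little against the unconstrained $k$-DPP.

To explain the second observation, they define the price of fairness $\PoF$ as the KL-divergence between the $P$-DPP and the $k$-DPP. They prove that it is small when the singular values of every group drop sharply after that group's quota \cite[Theorem 4.1]{CKS}, and they ask whether the hypotheses of their theorems can be weakened. One would hope for a condition that makes the price small while leaving substantial interaction between the groups, since that interaction is the reason to use a $P$-DPP.

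We show that no such condition exists, and we determine the tradeoff. Let $\Dep$ be the KL-divergence from the $P$-DPP to the closest distribution with independent groups. Our main result (Theorem~\ref{thm:main}) is that, for every dataset, partition and choice of quotas,
\[
\Dep\;\le\;\bigl(e^{\PoF}-1\bigr)^2\,\log\frac{15k}{(1-e^{-\PoF})^2}.
\]
Thus, if the $k$-DPP approximates the $P$-DPP well, independent sampling approximates it quadratically better, up to a logarithm. In Section~\ref{sec:tight} we show that the inequality, including the logarithm, is tight up to a constant factor for all prices between $0$ and $\frac13\log k$. In Section~\ref{sec:drop} we observe that the theorem of \cite{CKS} applies only to data of rank $k$, and for such data we prove a converse with no logarithm: the $P$-DPP is within total variation distance $e^{\PoF}-1$ of an explicit product of DPPs.

Our main technical result (Theorem~\ref{thm:info}) concerns any strongly Rayleigh distribution. The number of sampled items in a set $Y$ is distributed as the number of heads among independent biased coins. We prove that the information shared by the samples inside and outside $Y$ is at most the entropy of these coins, and that this remains true after conditioning on the count. Equality is possible for every choice of biases.

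\subsection{Related Work}

Much of the later work on $P$-DPPs is algorithmic. Rapidly mixing chains are known for a constant number of groups \cite{AASV}, and Chen and Liu \cite{CL} recently gave an FPRAS for the normalizing constant of a matroid-constrained DPP. Capacity inequalities for stable polynomials give upper bounds on the price of fairness; see \cite{GKL} and the references therein. Anti-concentration for Bernoulli sums \cite{BCV} gives a lower bound in terms of the variance of a group's count under the unconstrained distribution. These results do not relate the price to the dependence in the fair distribution.

At price zero, independence of the groups follows from the classical covariance inequalities for negatively associated variables \cite{Newman}. Those inequalities control the correlation of two events, which is much weaker than controlling mutual information. The entropy bound of \cite{AOV} shows that the dependence in a log-concave distribution on $k$-sets is at most $k$, but this does not improve as the price falls. Alishahi and Barzegar \cite{AB} prove lower bounds on the entropy of a strongly Rayleigh process, including one in terms of the coins above.

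The form of Theorem~\ref{thm:info} comes from physics. A projection DPP describes the measurement of a free-fermion state, and the entropy of the coins is the entanglement entropy of that state \cite{KL}. In this case the theorem is an instance of Holevo's bound \cite{Holevo}. However, a $k$-DPP on data of rank greater than $k$ need not be determinantal, and a general strongly Rayleigh distribution comes with no such state. We instead build a separate pair of matrices for each item that we reveal, compare them with the true probabilities using negative association, and apply an integral formula of Frenkel \cite{Frenkel}. Deducing an entropy inequality from a comparison of negative parts is Frenkel's idea. To our knowledge, Theorem~\ref{thm:info} is new outside the determinantal case, and the tradeoff is new even for projection DPPs.

\section{Our Model}

The dataset $X$ has $m$ items, whose feature vectors are the rows of $V\in\R^{m\times n}$. It is partitioned into groups $X_1,\dots,X_p$ with positive integer quotas $k_1,\dots,k_p$ summing to $k$. For $S\subseteq X$, put $S_i=S\cap X_i$ and $N_i=|S_i|$. The fair sets form the family $\cB=\{S: N_i=k_i\text{ for all }i\}$. The $k$-DPP gives each $k$-set $S$ probability proportional to $\det(V_SV_S^\top)$, where $V_S$ consists of the rows indexed by $S$. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural.

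\begin{definition}{\bf (Price of Fairness \cite{CKS})}
Let $q$ be a distribution on $k$-subsets of $X$ with $q(\cB)>0$, and let $q^\star=q(\,\cdot\mid\cB)$. The price of fairness is
\[
\PoF:=D_{KL}(q^\star\|q)=-\log q(\cB).
\]
When $q$ is the $k$-DPP, $q^\star$ is called the $P$-DPP.
\end{definition}

\noindent
Throughout, we use the probability and the odds that a sample from $q$ is unfair:
\[
s:=1-q(\cB)=1-e^{-\PoF},\qquad \eps:=\frac{s}{1-s}=e^{\PoF}-1.
\]
For a single group, put $s_i:=\Prob_q[N_i\ne k_i]$ and $\eps_i:=s_i/(1-s_i)$. Note that $s_i\le s$.

\begin{definition}{\bf (Dependence)}
The dependence between the groups is
\[
\Dep:=\min_{\nu_1,\dots,\nu_p}D_{KL}(q^\star\|\nu_1\otimes\dots\otimes\nu_p)
=\sum_{i=1}^pH_{q^\star}(S_i)-H_{q^\star}(S),
\]
where $\nu_i$ ranges over distributions on $k_i$-subsets of $X_i$.
\end{definition}

\noindent
The minimum is attained by the marginals of $q^\star$. For two groups, $\Dep=I_{q^\star}(S_1;S_2)$.

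\subsection{Strongly Rayleigh Distributions}

A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. A distribution $q$ on subsets of $X$ is \emph{strongly Rayleigh} if $\sum_Sq(S)\prod_{x\in S}z_x$ is stable. Every $k$-DPP is strongly Rayleigh \cite{BBL,AOR}. We use the following standard facts.

\begin{lemma}[Borcea, Br\"and\'en and Liggett \cite{BBL}]\label{lem:sr}
\leavevmode
\begin{enumerate}
\item[(a)] Differentiating, identifying variables, scaling a variable by a positive number, and setting a variable to a real number each turn a stable polynomial into a stable polynomial or zero.
\item[(b)] A strongly Rayleigh distribution is negatively associated: increasing events that depend on disjoint sets of items have nonpositive covariance.
\item[(c)] If $S$ is strongly Rayleigh, then its law given $|S|=d$ is strongly Rayleigh and stochastically increasing in $d$.
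\end{enumerate}
\end{lemma}

\noindent
By (a), for every $Y\subseteq X$ the polynomial $\E\,t^{|S\cap Y|}$ has only real roots. This justifies the next definition.

\begin{definition}{\bf (Coin Set)}
Write $\E\,t^{|S\cap Y|}=\prod_j(1-\theta_j+\theta_jt)$ with $1\ge\theta_1\ge\theta_2\ge\dots\ge0$. The coin set of $Y$ is the random set $J$ that contains each index $j$ independently with probability $\theta_j$. When $q$ is supported on $k$-sets, we use exactly $k$ indices.
\end{definition}

\section{Our Lower Bound}

\subsection{Price versus Dependence}

\begin{theorem}[Lower Bound on the Price]\label{thm:main}
For every strongly Rayleigh distribution $q$ on $k$-subsets of $X$, and every partition and quotas with $q(\cB)>0$,
\[
\Dep\le\eps^2\log\frac{15k}{s^2},
\]
where the right side is $0$ if $s=0$. In particular,
$\displaystyle \PoF\ge\frac12\log\frac{\Dep}{\log(15k)}$.
\end{theorem}

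\noindent
The theorem also limits methods such as Scale-And-Sample \cite[Section 5.4]{CKS}, which modify the data and then call an unconstrained $k$-DPP sampler. Whatever the modification, if the output is unfair with probability $s\le\frac12$, then the fair outputs have dependence $O(s^2\log(k/s))$.

The proof rests on the following inequality, which we prove in Section~\ref{sec:info}.

\begin{theorem}[Information Bound]\label{thm:info}
Let $S$ be a strongly Rayleigh random subset of $X$, and let $J$ be the coin set of $Y\subseteq X$. Whenever $\Prob[|S\cap Y|=d]>0$,
\[
I\bigl(S\cap Y;\,S\setminus Y\bigm| |S\cap Y|=d\bigr)\;\le\;H\bigl(J\bigm| |J|=d\bigr).
\]
Consequently, $I(S\cap Y;S\setminus Y)\le H(J)$.
\end{theorem}

\noindent
We need two more lemmas, whose proofs are in Sections~\ref{pf:coins} and~\ref{pf:odds}.

\begin{lemma}[Conditioned Coins]\label{lem:coins}
Let $J\subseteq[k]$ be a coin set with $\Prob[|J|\ne d]=s_0<1$, and put $\eps_0=s_0/(1-s_0)$. Let $\pi_j=\Prob[j\in J\mid |J|=d]$ and $W=\sum_j\pi_j(1-\pi_j)$. Then:
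\begin{enumerate}
\item[(a)] $W\le\eps_0^2/2$. If the law of $|J|$ is symmetric about $d$, then also $W\ge\eps_0^2/8$.
\item[(b)] $H(J\mid |J|=d)\le\frac12\eps_0^2\log(15k/s_0^2)$.
\item[(c)] $\Prob[J\ne[d]\mid |J|=d]\le W$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sum of the Odds]\label{lem:odds}
In the setting of Theorem~\ref{thm:main}, $\sum_{i=1}^p\eps_i\le2\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and condition $q$ on $N_i=k_i$. Fairness is now an event determined by $S\setminus X_i$, and it has probability $(1-s)/(1-s_i)$. Conditioning on the indicator of this event and using the chain rule, we get
\[
I_q(S_i;S\setminus X_i\mid N_i=k_i)\ge\frac{1-s}{1-s_i}\,I_{q^\star}(S_i;S\setminus X_i).
\]
Theorem~\ref{thm:info} and Lemma~\ref{lem:coins}(b) bound the left side. Since $(1-s_i)\eps_i=s_i$, and since $x\log(15k/x^2)$ is increasing on $(0,1]$,
\[
I_{q^\star}(S_i;S\setminus X_i)
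\le\frac{\eps_i}{2(1-s)}\,s_i\log\frac{15k}{s_i^2}
\le\frac{\eps_i\,\eps}{2}\log\frac{15k}{s^2}.
\]
By the chain rule,
\[
\Dep=\sum_{i=2}^pI_{q^\star}(S_i;S_1,\dots,S_{i-1})\le\sum_{i=1}^pI_{q^\star}(S_i;S\setminus X_i).
\]
Lemma~\ref{lem:odds} now gives the first claim. For the second, use $\eps=e^{\PoF}s$ and $s^2\log(15k/s^2)\le\log(15k)$.
\end{proof}

\subsection{The Information Bound}\label{sec:info}

We first extend the probabilities of a coin set to polynomials with coefficients of either sign.

\begin{definition}{\bf (Weights)}
Let $F(t)=\prod_j(a_j+b_jt)$ with $a_j,b_j\in\R$. The $d$-weights of $F$ are the numbers
\[
w_J(F):=\prod_{j\in J}b_j\prod_{j\notin J}a_j,\qquad |J|=d.
\]
\end{definition}

\noindent
Up to zeros, this multiset does not depend on the factorization. Its sum is the coefficient of $t^d$ in $F$.

For a multiaffine polynomial $f(y)=\sum_{T\subseteq Y}f_T\prod_{j\in T}y_j$, write $\hat f(t)=f(t,\dots,t)$. Call $(f^0,f^1)$ a \emph{stable pair} if $f^0$ and $f^1$ are nonzero multiaffine polynomials with nonnegative coefficients and $f^0(y)+zf^1(y)$ is stable. Put $x_-=\max(-x,0)$ and $\varphi(x)=x\log x$. We apply these functions to symmetric matrices through their eigenvalues.

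The next two lemmas are proved in Sections~\ref{pf:pencil} and~\ref{pf:neg}.

\begin{lemma}[Weights as Eigenvalues]\label{lem:pencil}
For every stable pair and every $d$, there are positive semidefinite matrices $M_0,M_1$ with the following property. For all real $x_0,x_1$, the polynomial $x_0\hat f^0+x_1\hat f^1$ is a product of real factors of degree at most one, and its $d$-weights are, up to zeros, the eigenvalues of $x_0M_0+x_1M_1$.
\end{lemma}

\begin{lemma}[Negative Parts]\label{lem:neg}
If $g$ is a real linear combination of a stable pair, then for every $d$,
\[
\sum_{|T|=d}(g_T)_-\le\sum_{|J|=d}\bigl(w_J(\hat g)\bigr)_-.
\]
\end{lemma}

\noindent
We also use the following published formula.

\begin{lemma}[Frenkel \cite{Frenkel}]\label{lem:frenkel}
For positive semidefinite matrices $A,B$ with $\ker B\subseteq\ker A$,
\[
\tr A(\log A-\log B)=\tr(A-B)+\int_{-\infty}^{\infty}\frac{\tr\bigl((1-t)A+tB\bigr)_-}{|t|\,(t-1)^2}\,dt.
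\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
For a multiaffine stable $f$ with nonnegative coefficients, define
\[
\Delta(f):=\sum_{|J|=d}\varphi\bigl(w_J(\hat f)\bigr)-\sum_{|T|=d}\varphi(f_T),
\]
and put $\Delta(0)=0$. We claim that every stable pair satisfies
\begin{equation}\label{eq:sub}
\Delta(f^0+f^1)\le\Delta(f^0)+\Delta(f^1).
\end{equation}
Take $M_0,M_1$ from Lemma~\ref{lem:pencil}. For $b\in\{0,1\}$, let $D_b$ be the diagonal matrix with entries $(f^b_T)_{|T|=d}$. Then $\tr M_b=\tr D_b$, and Lemma~\ref{lem:neg} says that
\[
\tr(x_0M_0+x_1M_1)_-\ge\tr(x_0D_0+x_1D_1)_-\qquad\text{for all }x_0,x_1\in\R.
\]
Comparing the integrands in Lemma~\ref{lem:frenkel} gives
\[
\tr M_b\bigl(\log M_b-\log(M_0+M_1)\bigr)\ge\tr D_b\bigl(\log D_b-\log(D_0+D_1)\bigr).
\]
Summing over $b$, we obtain
\[
\tr\varphi(M_0)+\tr\varphi(M_1)-\tr\varphi(M_0+M_1)\ge\tr\varphi(D_0)+\tr\varphi(D_1)-\tr\varphi(D_0+D_1),
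\]
which is \eqref{eq:sub}.

Now reveal the items of $X\setminus Y$ one at a time. For each outcome $\sigma$ of an initial segment of these items, let $f^\sigma$ be the polynomial with coefficients
\[
f^\sigma_T=\frac{\Prob[S\cap Y=T\text{ and }\sigma]}{\Prob[|S\cap Y|=d]},\qquad T\subseteq Y.
\]
Sets $T$ of all sizes are included here. If $\sigma0$ and $\sigma1$ record that the next item is absent or present, then $f^\sigma=f^{\sigma0}+f^{\sigma1}$. By Lemma~\ref{lem:sr}(a), the two summands form a stable pair unless one of them is zero. Repeated use of \eqref{eq:sub} therefore gives
\begin{equation}\label{eq:tele}
\Delta(f^{\emptyset})\le\sum_\sigma\Delta(f^\sigma),
\end{equation}
where $\emptyset$ is the empty history and the sum is over the complete outcomes of $S\setminus Y$.

Take all entropies conditionally on $|S\cap Y|=d$, or on $|J|=d$ in the case of $J$. The left side of \eqref{eq:tele} is $H(S\cap Y)-H(J)$. On the right, the $d$-weights of $\hat f^\sigma$ are nonnegative and sum to the conditional probability of $\sigma$. Since $\varphi(a)+\varphi(b)\le\varphi(a+b)$ for $a,b\ge0$, the right side is at most $H(S)-H(S\setminus Y)$. Rearranging proves the first claim.

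For the second claim, let $N=|S\cap Y|$, which has the law of $|J|$. Without any conditioning,
\[
I(S\cap Y;S\setminus Y)\le H(N)+I(S\cap Y;S\setminus Y\mid N)\le H(|J|)+H\bigl(J\bigm||J|\bigr)=H(J).\qedhere
\]
\end{proof}

\section{Tightness of the Bound}\label{sec:tight}

Given $\theta_1,\dots,\theta_k\in[0,1]$, the \emph{twin dataset} in $\R^k$ has two groups,
\[
X_1=\bigl(\sqrt{\theta_j}\,e_j\bigr)_{j\in[k]},\qquad X_2=\bigl(\sqrt{1-\theta_j}\,e_j\bigr)_{j\in[k]}.
\]
Its $k$-DPP selects one vector in each direction $e_j$, taking it from $X_1$ with probability $\theta_j$, independently over $j$. So $S_1$ is itself a coin set, and each of $S_1,S_2$ determines the other. Theorem~\ref{thm:info} therefore holds with equality, for all biases and all $d$. In particular, for any dataset with two groups there is a twin dataset that, for every pair of quotas, has the same price and at least as much dependence.

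\begin{theorem}[Matching Examples]\label{thm:tight}
Let $k$ be even and let $\eps>0$ satisfy $3\eps(1+\eps)\le k$. There is a twin dataset with quotas $k_1=k_2=k/2$ such that $\PoF=\log(1+\eps)$ and
\[
\Dep\ge\frac{\eps^2}{8}\log\frac{k}{3\eps(1+\eps)}.
\]
\end{theorem}

\noindent
For large $k$ and all $0<\eps\le k^{1/3}$, this is within an absolute constant factor of Theorem~\ref{thm:main}.

\begin{proof}
Let $d=k/2$ and $a\in(0,1]$. Take $\theta_j=1/(1+a)$ for $j\le d$ and $\theta_j=a/(1+a)$ for $j>d$. The law of $|J|$ is symmetric about $d$.

The quantity $e^{\PoF}$ is continuous in $a$ and tends to $1$ as $a\to0$. At $a=1$ it equals $2^k/\binom kd\ge\sqrt{3k/2}$. Since $(1+\eps)^2\le1+2\eps(1+\eps)\le3k/2$, we can choose $a$ so that $e^{\PoF}=1+\eps$.

Condition on $|J|=d$, and put $R=|J\setminus[d]|$ and $\bar R=\E R$. Each set $J$ has probability $a^{2R}/Z$ for some $Z\ge1$, so
\[
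\Dep=H(J\mid |J|=d)\ge2\bar R\log(1/a).
\]
We have $\Prob[R=r]=\binom dr^2a^{2r}/Z$, and hence $\bar R\le d/2$. By symmetry, $W=2\bar R(1-\bar R/d)$, so $\bar R\le W\le2\bar R$. Lemma~\ref{lem:coins}(a) gives
\[
2\bar R\ge\eps^2/8\qquad\text{and}\qquad\bar R\le\eps^2/2.
\]

It remains to bound $a$. Summing the identity $(r+1)^2\,\Prob[R=r+1]=a^2(d-r)^2\,\Prob[R=r]$ over $r$ gives $\E R^2=a^2\E(d-R)^2\ge a^2(k/4)^2$. The conditioned coins are negatively correlated by Lemma~\ref{lem:sr}, so $\E R^2\le\bar R(1+\bar R)$. Therefore
\[
a\le\frac4k\sqrt{\frac{\eps^2}2\Bigl(1+\frac{\eps^2}2\Bigr)}\le\frac{3\eps(1+\eps)}{k}.\qedhere
\]
\end{proof}

\section{A Converse for the $\delta$-drop Condition}\label{sec:drop}

Let $\sigma_{i,j}$ be the $j$-th largest singular value of $V_{X_i}$. The partition is \emph{$\delta$-drop} if $\sigma_{i,k_i+1}\le\delta\sigma_{i,k_i}$ for all $i$. Theorem~4.1 of \cite{CKS} assumes this for some $\delta<1/\bigl(n\binom{k+p-1}{p-1}\bigr)\le1/(np)$. It also assumes $n\ge\sqrt2\,k(\gamma/\sigma_{\min})^2$, where $\gamma=\max_i\sigma_{i,1}$ and $\sigma_{\min}$ is the least nonzero singular value of $V$.

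Together these assumptions force $V$ to have rank exactly $k$. Indeed, truncating each $V_{X_i}$ to rank $k_i$ gives a matrix of rank at most $k$ within operator norm $\sqrt p\,\delta\gamma$ of $V$. If $V$ had larger rank, we would get $\sigma_{\min}\le\sqrt p\,\delta\gamma\le\gamma/n$, and so $n\ge\sqrt2\,kn^2$, which is impossible.

For data of rank $k$, we show that a low price always places the $P$-DPP close to that of a $0$-drop dataset. Recall that the \emph{$k_i$-DPP} baseline of \cite{CKS} draws an independent DPP sample of size $k_i$ from each group.

\begin{theorem}[Converse in Rank $k$]\label{thm:drop}
Suppose that $V$ has rank $k$, and let the columns of $U\in\R^{m\times k}$ be an orthonormal basis of its column space. Replace each block $U_{X_i}$ by a best approximation of rank $k_i$ in Frobenius norm, and let $\nu$ be the $k_i$-DPP of the resulting data. Then
\[
d_{TV}(q^\star,\nu)\le e^{\PoF}-1.
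\]
\end{theorem}

\noindent
Placing the truncated blocks in mutually orthogonal subspaces gives a $0$-drop dataset whose price is zero and whose $P$-DPP is $\nu$.

\begin{proof}
List the items group by group, and put $\psi_S=\det U_S$ for $|S|=k$. Then $q(S)=\psi_S^2$, and $\psi$ is the exterior product of the columns of $U$. We regard $\psi$ as a unit vector in $\bigotimes_i\R^{2^{X_i}}$.

Fix $i$, and rotate the columns of $U$ so that $U_{X_i}^\top U_{X_i}$ is diagonal with entries $\theta_1\ge\dots\ge\theta_k$. This changes $\psi$ by at most a sign. The $j$-th column becomes $\sqrt{\theta_j}\,a_j+\sqrt{1-\theta_j}\,b_j$, where $a_j$ is supported on $X_i$, $b_j$ is supported off $X_i$, and those of these vectors that have nonzero coefficients are orthonormal. Writing $a_J=\bigwedge_{j\in J}a_j$, we have
\[
\psi=\sum_{J\subseteq[k]}\pm\Bigl(\prod_{j\in J}\theta_j\prod_{j\notin J}(1-\theta_j)\Bigr)^{1/2}a_J\wedge b_{[k]\setminus J}.
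\]
In particular, the $\theta_j$ are the biases of the coin set of $X_i$. The squared coordinates of $\phi_i:=a_{[k_i]}$ form the $i$-th factor of $\nu$. Let $\Pi_i$ be the orthogonal projection of the $i$-th tensor factor onto $\phi_i$.

Let $\psi^{(i)}$ be the restriction of $\psi$ to sets with $N_i=k_i$. On these sets, moving $X_i$ to the front of the list introduces signs that depend only on $S\setminus X_i$, and such signs commute with $\Pi_i$. The expansion and Lemma~\ref{lem:coins}(a,c) thus give
\[
\|\psi^{(i)}-\Pi_i\psi^{(i)}\|^2=\Prob\bigl[|J|=k_i,\ J\ne[k_i]\bigr]\le\frac{(1-s_i)\eps_i^2}2\le\frac{s\,\eps_i}2.
\]
Restriction to $\cB$ also commutes with $\Pi_i$. So the normalized restriction $\psi^\star$ of $\psi$ to $\cB$ satisfies $\|\psi^\star-\Pi_i\psi^\star\|^2\le\eps\eps_i/2$.

The $\Pi_i$ commute, and their product is the projection onto $\phi=\bigotimes_i\phi_i$. By Lemma~\ref{lem:odds},
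\[
1-\langle\psi^\star,\phi\rangle^2\le\sum_i\|\psi^\star-\Pi_i\psi^\star\|^2\le\eps^2.
\]
Finally, the Cauchy--Schwarz inequality gives
\[
d_{TV}(q^\star,\nu)\le\tfrac12\|\psi^\star-\phi\|\,\|\psi^\star+\phi\|=\sqrt{1-\langle\psi^\star,\phi\rangle^2}\le\eps.\qedhere
\]
\end{proof}

\noindent
As $\eps\to0$, this is tight up to a factor of $2$. Take $X_1=\{(\sqrt\theta,\pm\sqrt{1-\theta})\}$ and $X_2=\{(\sqrt{1-\theta},\pm\sqrt\theta)\}$ with $k_1=k_2=1$. Then $s=2\theta(1-\theta)$, and under $q^\star$ the two chosen signs have mean zero and correlation $-\eps$. A product distribution at total variation distance $\tau$ from $q^\star$ must therefore satisfy $2\tau+4\tau^2\ge\eps$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:coins}}\label{pf:coins}

\begin{proof}
(a) Put $P_r=\Prob[|J|=d+r]$ and $u_r=\sqrt{P_rP_{-r}}/P_0$. We first show that
\begin{equation}\label{eq:W}
W=2\sum_{r\ge1}r\,u_r^2.
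\end{equation}
If $J'$ is an independent copy of $J$, then $P_0^2W=\E\bigl[|J\setminus J'|\,\mathbf 1\{|J|=|J'|=d\}\bigr]$. Classify the ordered pairs with $|J|+|J'|=2d$ by their union and intersection. All pairs in a class have the same probability. A class whose symmetric difference has size $2\ell$ contains $\binom{2\ell}{\ell+r}$ pairs with $|J|=d+r$. So \eqref{eq:W} follows class by class from
\[
\sum_{r\ge1}2r\binom{2\ell}{\ell+r}
=\sum_{r\ge1}\left[(\ell+r)\binom{2\ell}{\ell+r}-(\ell+r+1)\binom{2\ell}{\ell+r+1}\right]
=\ell\binom{2\ell}{\ell}.
\]

The sequence $(P_r)$ is log-concave with no internal zeros. The same is then true of the even sequence $(u_r)$, which is therefore nonincreasing for $r\ge0$. Let $L=\sum_{r\ge1}u_r$. By the AM--GM inequality, $L\le\eps_0/2$, with equality in the symmetric case. Monotonicity gives
\[
L^2\ge\sum_{r\ge1}\sum_{j=1}^ru_ju_r\ge\sum_{r\ge1}ru_r^2=W/2,
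\]
which proves the upper bound. Log-concavity and monotonicity give $u_iu_j\le u_r^2$ when $r=\lfloor(i+j)/2\rfloor$. Each $r$ arises from $4r-1$ pairs of positive integers $(i,j)$. Hence $L^2\le2W$, which proves the lower bound.

(b) If $s_0=0$, then $J$ is deterministic, so assume $s_0>0$. For $y=x(1-x)$, the entropy of a coin of bias $x$ is
\[
y\log\frac1y+x^2\log\frac1x+(1-x)^2\log\frac1{1-x}\le y\log\frac1y+2y.
\]
Subadditivity of entropy and Jensen's inequality now give $H(J\mid |J|=d)\le W\log(e^2k/W)$. If $W\ge s_0^2/2$, bound the logarithm by $\log(2e^2k/s_0^2)$ and apply (a). Otherwise, use that $x\log(e^2k/x)$ is increasing on $(0,1]$ and that $s_0\le\eps_0$. In both cases the claim follows from $2e^2<15$.

(c) The cases $d=0$ and $d=k$ are trivial. Otherwise, exchanging two indices shows that $\pi_1\ge\dots\ge\pi_k$. The conditional mean of $|J\setminus[d]|$ is
\[
\bar R=\sum_{j>d}\pi_j=\sum_{j\le d}(1-\pi_j).
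\]
Hence $W\ge\pi_d\bar R+(1-\pi_d)\bar R=\bar R$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:odds}}\label{pf:odds}

\begin{proof}
Let $E_i$ be the event that $N_j\le k_j$ for all $j\ne i$. It is a decreasing event of the strongly Rayleigh set $S\setminus X_i$, whose size is $k-N_i$. By Lemma~\ref{lem:sr}(c), $\Prob[E_i\mid N_i=d]$ is nondecreasing in $d$. Given $N_i=k_i$, the event $E_i$ is the same as fairness. Thus
\[
\Prob[E_i,\ N_i>k_i]\ge\frac{1-s}{1-s_i}\,\Prob[N_i>k_i].
\]
The event on the left says that $i$ is the only group above its quota. These events are disjoint and each implies unfairness, so their probabilities sum to at most $s$. Hence
\[
\sum_i\frac{\Prob[N_i>k_i]}{1-s_i}\le\eps.
\]
The same argument with the increasing events $\{N_j\ge k_j\text{ for all }j\ne i\}$ gives this bound with $N_i<k_i$ in place of $N_i>k_i$. Adding the two bounds proves the lemma.
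\end{proof}

\subsection{Proof of Lemma~\ref{lem:pencil}}\label{pf:pencil}

\begin{proof}
By Lemma~\ref{lem:sr}(a), the polynomials $\hat f^0(t)+z\hat f^1(t)$ and $\hat f^1(t)$ are stable. Write
\[
\hat f^1(t)=c\,t^r\prod_{j=1}^{\ell}(1+\lambda_jt),\qquad c>0,\quad\lambda_j\ge0,
\]
and include at least one factor with $\lambda_j=0$.

By stability, the real rational function $\hat f^0/\hat f^1$ has nonnegative imaginary part on the upper half-plane. Such a function is the sum of an affine function of nonnegative slope and simple real poles with negative residues. There is no pole at $0$, because the function is positive on $(0,\infty)$. We can therefore write
\[
\frac{\hat f^0(t)}{\hat f^1(t)}=\alpha+\sum_{j=1}^{\ell}\frac{v_j^2\,t}{1+\lambda_jt},\qquad\alpha\ge0,\quad v\in\R^\ell.
\]
Let $\Lambda=\mathrm{diag}(\lambda_j)$ and $\kappa=\alpha x_0+x_1$. For $\kappa\ne0$, the matrix determinant lemma gives
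\begin{equation}\label{eq:pencil}
x_0\hat f^0(t)+x_1\hat f^1(t)=c\,\kappa\,t^r\det\Bigl(\mathrm{Id}+t\bigl(\Lambda+\tfrac{x_0}{\kappa}vv^\top\bigr)\Bigr).
\end{equation}

If $d-r\notin\{0,\dots,\ell\}$, take $M_0=M_1=0$. Otherwise, let $C(A)$ denote the compound matrix formed by all minors of $A$ of order $d-r$. For symmetric $A$, it is symmetric, and its eigenvalues are the products of $d-r$ eigenvalues of $A$ with distinct indices. Minors are affine along a rank-one direction, so
\[
C(\Lambda+xvv^\top)=C(\Lambda)+xC'
\]
for some symmetric $C'$. The left side is positive semidefinite for all $x\ge0$, and hence so are $C(\Lambda)$ and $C'$. Set
\[
M_0=c\bigl(\alpha C(\Lambda)+C'\bigr),\qquad M_1=c\,C(\Lambda).
\]
Then $x_0M_0+x_1M_1=c\kappa\,C(\Lambda+\frac{x_0}{\kappa}vv^\top)$. In either case, \eqref{eq:pencil} proves the lemma for $\kappa\ne0$.

A point $(x_0,x_1)$ with $\kappa=0$ is a limit of points with $\kappa\ne0$. At each of those points, write the polynomial as a product of $r+\ell$ factors $a_j+b_jt$, scaled so that the vectors $(a_j,b_j)$ have equal norms. These norms stay bounded, since by compactness a product of $r+\ell$ factors of unit norm is bounded away from the zero polynomial. Along a subsequence the factors converge to a factorization of the limit polynomial. The weights and the eigenvalues both converge, which settles this case.
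\end{proof}

\subsection{Proof of Lemma~\ref{lem:neg}}\label{pf:neg}

\begin{proof}
The lists $(g_T)_{|T|=d}$ and $(w_J(\hat g))_{|J|=d}$ have the same sum. So the claim is unchanged when $g$ is replaced by $-g$, and it is immediate if the coefficients of $g$ are all nonnegative or all nonpositive. After scaling, we may thus assume that $g=f^1-\lambda f^0$ with $\lambda>0$ and that $g$ has coefficients of both signs.

We first find a positive root of $\hat g$. If $g_T\ne0$, set $y_j=x$ for $j\in T$ and $y_j=1/x$ otherwise. For large $x$, the value $g(y)$ has the sign of $g_T$. Hence $g$ takes both signs on the positive orthant. For each positive $y$, scaling the variables of $f^0+zf^1$ by $y$ and normalizing gives a strongly Rayleigh distribution on $Y\cup\{z\}$. The ratio $f^1(y)/f^0(y)$ is the odds that $z$ is selected, and
\[
\frac{\partial}{\partial\log y_j}\log\frac{f^1(y)}{f^0(y)}=\Prob[j\in S\mid z\in S]-\Prob[j\in S\mid z\notin S]\le0.
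\]
So the ratio at $y$ lies between its values at $(\min_jy_j)\mathbf 1$ and $(\max_jy_j)\mathbf 1$. It follows that $\hat g$ takes both signs on $(0,\infty)$, and has a root $\tau>0$.

Now take $y=\tau\mathbf 1$. For every family $\mathcal D\subseteq2^Y$ that is closed under taking subsets, negative association gives
\[
\frac{\sum_{T\in\mathcal D}f^1_T\,\tau^{|T|}}{\hat f^1(\tau)}\ge\frac{\sum_{T\in\mathcal D}f^0_T\,\tau^{|T|}}{\hat f^0(\tau)}.
\]
Since $\hat f^1(\tau)=\lambda\hat f^0(\tau)$, this says that $\sum_{T\in\mathcal D}g_T\tau^{|T|}\ge0$. Let $\mathcal D$ consist of all sets of size less than $d$, together with the $d$-sets $T$ for which $g_T<0$. We obtain
\begin{equation}\label{eq:down}
\tau^d\sum_{|T|=d}(g_T)_-\le\sum_{|T|<d}g_T\,\tau^{|T|}.
\end{equation}

Write $\hat g(t)=(\tau-t)\sum_{j\ge0}c_jt^j$, and put $c_{-1}=0$. The right side of \eqref{eq:down} telescopes:
\[
\sum_{j<d}(\tau c_j-c_{j-1})\tau^j=\tau^dc_{d-1}.
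\]
By Lemma~\ref{lem:pencil}, $\hat g$ has a real factorization in which $\tau-t$ is one of the factors. The $d$-weights that take the coefficient $-1$ from this factor sum to $-c_{d-1}$. Therefore
\[
\sum_{|T|=d}(g_T)_-\le c_{d-1}\le\sum_{|J|=d}\bigl(w_J(\hat g)\bigr)_-.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

We have determined, up to a constant factor and for prices up to $\frac13\log k$, how much dependence between groups a given price of fairness allows. Any weakening of the $\delta$-drop condition that guarantees a price of $o(1/\sqrt{\log k})$ can cover only datasets whose groups are asymptotically independent under the $P$-DPP. Where the groups interact strongly, the small loss of diversity reported in \cite{CKS} needs an explanation other than closeness to the $k$-DPP in KL-divergence.

Two questions remain. The factor $\log k$ is necessary in Theorem~\ref{thm:main}, but Theorem~\ref{thm:drop} removes it in total variation for data of rank $k$. We do not know whether every strongly Rayleigh distribution on $k$-sets is within total variation distance $O(\PoF)$ of one with independent groups. It would also be interesting to extend the tradeoff to distributions with log-concave generating polynomials, for which neither the coin set nor negative association is available.

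\end{document}
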